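\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\ang}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Geq}{G^{\mathrm{eq}}}
\newcommand{\Gpre}{G^{\mathrm{pre}}}
\newcommand{\um}{\underline{m}}
\newcommand{\om}{\overline{m}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
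\numberwithin{equation}{section}

\begin{document}

\title{The price of time inconsistency in regularized bicausal transport between finite Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bicausal optimal transport with an $f$-divergence penalty is time-inconsistent in general, and equilibrium transport has been proposed as its solution concept. We determine how much the equilibrium loses against pre-commitment over a long horizon $T$. The marginals are finite homogeneous Markov chains with positive transition probabilities, and the running cost is any function not of the form $a(x)+b(y)$. The price of time inconsistency is the ratio of the improvements that the two solutions achieve over the independent coupling. For $f(s)=s^p-1$ with $p>1$, the worst price over all penalty weights has exact order $T^{1/4}$. At any fixed weight, the price is asymptotic to $\sqrt{p\log T}$, whatever the chains and the cost. We also treat smooth $f$ with $0<s^2f''(s)\le K(1+s)$. If $f$ grows linearly, as for the Hellinger, Le Cam, and Jensen--Shannon divergences, the worst price is asymptotic to an explicit multiple of $T$. If $f$ grows like $s\log s$, the price is bounded.
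\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two probability measures through their cheapest coupling. When the measures are laws of time series, a coupling should not use information from the future. This requirement leads to causal and bicausal OT \citep{pflug2012,lassalle2013,backhoff2017}. Between Markov chains, the bicausal problem is a Markov decision process \citep{moulos2021,oconnor2022}.

Transport problems are usually regularized by a divergence from the independent coupling. The Kullback--Leibler (KL) divergence is the standard choice for static problems \citep{cuturi2013} and for bicausal ones \citep{pichler2022,eckstein2024,engstrom2026}. Quadratic and other power divergences are common alternatives, in part because they can produce sparse plans \citep{muzellec2017,blondel2018}. Their static behavior for small weights is studied by \cite{ecksteinnutz2024} and \cite{cardoso2026}.

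\cite{bayraktar2025} observed that a general $f$-divergence makes the bicausal problem time-inconsistent. Their examples are the squared Hellinger, Le Cam, and Jensen--Shannon divergences. In the tradition of \cite{strotz1955} and \cite{bjork2014}, they introduced equilibrium transport, in which each period has its own agent, who responds optimally to the later agents. For finite spaces, they showed that the regularized problem has an equilibrium, given by an extended dynamic programming (DP) equation. One would like to strengthen this result by a guarantee that the equilibrium is a good solution of the original problem.

This paper finds the best such guarantee as the horizon $T$ grows. The \emph{gain} of a plan is the amount by which it improves the time-$0$ objective over the independent coupling. The \emph{price of time inconsistency} $\rho_T(\eps)$ is the pre-committed gain divided by the equilibrium gain, where $\eps$ is the weight of the penalty. The following results hold for every pair of finite homogeneous Markov chains with positive transition probabilities and every running cost not of the form $a(x)+b(y)$. In (1) and (2), $f$ is smooth and $0<s^2f''(s)\le K(1+s)$.
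\begin{enumerate}[label={(\arabic*)}]
\item If $f$ grows linearly, then $\sup_\eps\rho_T(\eps)$ is asymptotic to an explicit multiple of $T$ (Theorem \ref{thm:linear}). This covers all three examples above. For $\sqrt T\ll\eps\ll T$, the pre-committed plan is asymptotically optimal for the unregularized problem, while the total variation distance between the equilibrium and the independent coupling tends to zero.
\item If $f$ grows like $s\log s$, then $\rho_T(\eps)$ is bounded uniformly in $T$ and $\eps$ (Theorem \ref{thm:entropic}).
\item If $f(s)=s^p-1$ with $p>1$, then $\sup_\eps\rho_T(\eps)$ has exact order $T^{1/4}$ (Theorem \ref{thm:power}). Computing the equilibrium with a different weight does not remove this loss (Corollary \ref{cor:retune}). For fixed $\eps$,
\[
\rho_T(\eps)\sim\sqrt{p\log T},
\]
a law that involves neither the marginals, nor the cost, nor the weight (Theorem \ref{thm:fixed}).
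\end{enumerate}
Along the Tsallis family $(s^p-s)/(p-1)$, the worst price is therefore of order $T$ for $0<p<1$, equal to one in the KL limit $p=1$, and of order $T^{1/4}$ for $p>1$.

Several earlier works are related. Building on \cite{kupper2009}, \cite{lacker2018} showed that KL is essentially the only divergence with a chain rule. That result is qualitative, and ours quantify the consequence for transport. \cite{basak2010} compared the two solution concepts for mean-variance portfolios, and \citet[Section 5]{bayraktar2025} compared them in two-period transport examples without regularization. The idea of measuring time inconsistency by a worst-case ratio is taken from the work of \cite{kleinberg2014} and \cite{kleinberg2016} on present bias in graphs. Their lower bounds use specially designed instances, whereas ours hold for every instance in our class. We know of no earlier quantitative comparison in the horizon for divergence penalties.

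The main technical difficulty is that the equilibrium minimizes no single functional, and the cost and curvature faced by each agent are created by the later agents. Lemma \ref{lem:greedy} shows that the later agents cannot remove the incentive to correlate for two periods in a row. For power divergences, Lemma \ref{lem:harnack} gives a Harnack-type inequality that compares the curvature across states, uniformly in $\eps$. Together they show that the divergence must grow quickly as we move backward in time. This forced growth leaves little for the earlier agents to gain.

Sections \ref{sec:notation} and \ref{sec:bic} fix the setting. Section \ref{sec:equi} defines the price and studies the extended DP equation. Section \ref{sec:linear} treats linear and entropic growth, and Section \ref{sec:power} treats powers. Section \ref{sec:examples} illustrates both mechanisms with coin flips. All proofs are in Appendix \ref{sec:proofs}.

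\subsection{Notation and standing assumptions}\label{sec:notation}

Let $\cX$ and $\cY$ be finite sets, and write $z=(x,y)\in\cZ:=\cX\times\cY$. Denote by $\cS$ the space of \emph{separable} functions $a(x)+b(y)$ on $\cZ$. The initial state $z_0$ is fixed. The next assumption is in force throughout.

\begin{assumption}\label{a:standing}
\begin{itemize}
\item[(1)] The marginals are time-homogeneous Markov chains, with transition probabilities $\mu(x'|x)>0$ and $\nu(y'|y)>0$.
\item[(2)] A path costs $\sum_{t=1}^Tc(z_t)$, where $c:\cZ\to\R$ and $c\notin\cS$.
\item[(3)] $f:[0,\infty)\to\R$ is continuous, $f(1)=0$, and $f\in C^2(0,\infty)$ with $f''>0$.
\end{itemize}
\end{assumption}

If $c\in\cS$, all couplings have the same cost, so this case is trivial. Set
\[
q(z,z'):=\mu(x'|x)\nu(y'|y),\qquad\delta:=\min q>0,
\]
and let $\lambda$ be the stationary law of $q$. For functions on $\cZ$, write
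\[
\ang{\varphi,\chi}_z:=\sum_{z'}q(z,z')\varphi(z')\chi(z'),\qquad q\varphi(z):=\ang{1,\varphi}_z,\qquad\osc\varphi:=\max\varphi-\min\varphi.
\]
Let $\|\cdot\|_z$ be the corresponding norm and $P_z$ the corresponding orthogonal projection onto the complement of $\cS$. Then
\begin{equation}\label{eq:doeblin}
q\cS\subset\cS,\qquad q\varphi\ge\min\varphi+\delta\osc\varphi,\qquad\osc(q\varphi)\le(1-\delta)\osc\varphi.
\end{equation}

The letters $C$ and $\kappa$ denote large and small positive constants, which may change between lines. Unless stated otherwise, they depend only on $(\mu,\nu,c,f)$. The same holds for the constants in $O(\cdot)$, $\lesssim$, $\gtrsim$, and $\asymp$. We write $a_T\sim b_T$ if $a_T/b_T\to1$.

\subsection{Bicausal transport between Markov chains}\label{sec:bic}

The couplings of $\mu(\cdot|x)$ and $\nu(\cdot|y)$ are the measures $r(\cdot)q(z,\cdot)$ with $r$ in
\[
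\cR_z:=\{r\ge0:\ \ang{r-1,\varphi}_z=0\text{ for all }\varphi\in\cS\}.
\]
Note that $r\le1/\delta$. By \citet[Proposition 5.1]{backhoff2017}, a law $\pi$ on $\cZ^T$ is a bicausal plan exactly when
\[
\pi(z_{1:T})=\prod_{t=1}^Tr_t(z_t|z_{1:t-1})\,q(z_{t-1},z_t),\qquad r_t=r_t(\cdot|z_{1:t-1})\in\cR_{z_{t-1}}.
\]
These plans form a convex set. The choice $r_t\equiv1$ gives the independent coupling $\Q$, written $\Q_z$ when it starts from $z$. With $L=d\pi/d\Q$, define
\[
D_f(\pi):=\E_\Q f(L),\qquad H(\pi):=\E_\Q[L\log L],\qquad U(\pi):=\E_\Q\sum_{t=1}^Tc(z_t)-\E_\pi\sum_{t=1}^Tc(z_t).
\]
Thus $U(\pi)$ is the transport cost saved by $\pi$.

Two constants summarize the data. Let $\bar c:=\lambda(c)$ and
\[
h_k:=\sum_{j=0}^kq^j(\bar c-c),\qquad h:=\lim_{k\to\infty}h_k,\qquad\xi_z:=P_zh,\qquad\sigma^2:=\sum_z\lambda(z)\|\xi_z\|_z^2.
\]
By \eqref{eq:doeblin}, $h_k=h+O((1-\delta)^k)$. Since $c=\bar c-h+qh\notin\cS$, we have $h\notin\cS$. Hence $\xi_z\ne0$ for all $z$, and $\sigma>0$. The constant $\sigma$ measures the saving from weak correlation. The second constant is the best saving per period.

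\begin{lemma}\label{lem:gamma}
There is $\gamma>0$ such that $\max_\pi U(\pi)=\gamma T+O(1)$, where the maximum is over bicausal plans.
\end{lemma}

\section{Equilibrium transport and its price}\label{sec:equi}

\subsection{Formulation}

Fix a weight $\eps>0$. After the history $z_{1:t}$, let $\pi^t$ be the law of $z_{t+1:T}$ generated by $r_{t+1},\dots,r_T$. As in \citet[Section 2.1.1]{bayraktar2025}, the agent at time $t$ minimizes
\[
J_t(z_{1:t};\pi):=\E_{\pi^t}\sum_{n=t+1}^Tc(z_n)+\eps\,\E_{\Q_{z_t}}f\Big(\frac{d\pi^t}{d\Q_{z_t}}\Big).
\]

\begin{definition}\label{def:equi}
A plan $\pi^*$ with densities $(r^*_t)$ is an \emph{equilibrium transport} if, for every $t<T$ and every history $z_{1:t}$, the density $r^*_{t+1}$ minimizes $J_t$ over $\cR_{z_t}$ when $r^*_{t+2},\dots,r^*_T$ are held fixed. A \emph{pre-committed} plan $\pi^{\mathrm{pre}}$ minimizes $J_0$ over all bicausal plans.
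\end{definition}

These are the concepts in \citet[Section 2.2]{bayraktar2025}. Their definition asks for optimality at almost every history. We ask for it at every history, which gives the solution of their extended DP equation. Define
\[
\Geq_T(\eps):=J_0(\Q)-J_0(\pi^*),\qquad\Gpre_T(\eps):=J_0(\Q)-J_0(\pi^{\mathrm{pre}}),\qquad\rho_T(\eps):=\frac{\Gpre_T(\eps)}{\Geq_T(\eps)}.
\]
The gain $J_0(\Q)-J_0(\pi)$ equals $U(\pi)-\eps D_f(\pi)$. We compare gains because adding a separable function to $c$ shifts $J_0$ arbitrarily but changes neither the solutions nor the gains. We show below that $\pi^*$ is unique and $\Geq_T>0$, so $1\le\rho_T<\infty$. For the KL divergence, the chain rule gives $\rho_T\equiv1$.

\subsection{The extended DP equation}

We index by the number $k$ of remaining periods. Suppose the $k$-period equilibrium from each state $z$ is known. Let $L_{k,z}$ be its density with respect to $\Q_z$, and let $U_k(z)$ be its saving. Put
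\[
F_k(z,s):=\E_{\Q_z}f(sL_{k,z}),\qquad V_k(z):=U_k(z)-\eps F_k(z,1),
\]
with $L_{0,z}=1$ and $U_0=V_0=0$. An agent at $z$ with $k+1$ periods left, who chooses $r\in\cR_z$, gains
\begin{equation}\label{eq:Psi}
\Psi_{k,z}(r):=\ang{r-1,h_k}_z+\ang{r,U_k}_z-\eps\ang{1,F_k(\cdot,r(\cdot))}_z.
\end{equation}
This function is continuous and strictly concave, so it has a unique maximizer $r_{k,z}$. By induction, the equilibrium is unique and Markovian, and
\begin{equation}\label{eq:dp}
\begin{gathered}
V_{k+1}(z)=\Psi_{k,z}(r_{k,z}),\qquad U_{k+1}(z)=\ang{r_{k,z}-1,h_k}_z+\ang{r_{k,z},U_k}_z,\\
\Geq_T(\eps)=V_T(z_0).
\end{gathered}
\end{equation}

Primes denote derivatives in $s$. To separate the linear part of \eqref{eq:Psi}, define
\begin{gather*}
A_k:=U_k-\eps F_k'(\cdot,1),\qquad w_k:=h_k+A_k,\\
B_k(z,s):=\eps\big[F_k(z,s)-F_k(z,1)-(s-1)F_k'(z,1)\big]\ge0.
\end{gather*}
Write $B_k(r)$ for the function $z'\mapsto B_k(z',r(z'))$, and similarly $B_k'(r)$. Since $\Psi_{k,z}(1)=qV_k(z)$,
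\begin{equation}\label{eq:g}
g_k(z):=V_{k+1}(z)-qV_k(z)=\max_{r\in\cR_z}\big[\ang{r-1,w_k}_z-\ang{1,B_k(r)}_z\big]\ge0.
\end{equation}
Let $v_k:=\min V_k$ and $\bar g_k:=\max g_k$. By \eqref{eq:doeblin} and \eqref{eq:g},
\begin{equation}\label{eq:v}
v_{k+1}\ge v_k+\delta\osc V_k,\qquad v_{k+2}-v_k\ge\delta(\max V_{k+1}-v_k)\ge\delta\bar g_k.
\end{equation}

The effective reward $w_k$ might be separable, in which case $g_k=0$. The first lemma rests on the fact that this cannot happen, even approximately, in two consecutive periods.

\begin{lemma}\label{lem:greedy}
Let $b\ge1$ and consider the condition
\begin{equation}\label{eq:curv}
B_j(z,s)\le b(s-1)^2\quad\text{for all $z\in\cZ$ and $|s-1|\le1/2$}.
\end{equation}
If \eqref{eq:curv} holds for $j=0$, then $v_1\ge\kappa/b$. If it holds for $j=k$ and $j=k+1$, then $v_{k+3}\ge v_k+\kappa/b$.
\end{lemma}

The second lemma solves \eqref{eq:g} when the curvature is large and nearly constant.

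\begin{lemma}\label{lem:local}
There is a constant $a_0$ with the following property. Suppose $\beta\ge2a_0$, $0\le\eta\le1/2$, $\osc A_k\le1$, and
\[
|B_k''(z,s)-\beta|\le\eta\beta\quad\text{for all $z\in\cZ$ and $|s-1|\le a_0/\beta$}.
\]
Put $\eta':=\eta+\osc A_k+(1-\delta)^k$. Then, for every $z$, we have $\|r_{k,z}-1\|_\infty\le a_0/\beta$ and
\[
\beta(r_{k,z}-1)=\xi_z+O(\eta'),\qquad\beta g_k(z)=\tfrac12\|\xi_z\|_z^2+O(\eta'),\qquad A_{k+1}=qA_k+O(\eta).
\]
\end{lemma}

\section{The linear and entropic growth cases}\label{sec:linear}

\begin{assumption}\label{a:curv}
There is $K<\infty$ such that $s^2f''(s)\le K(1+s)$ for all $s>0$.
\end{assumption}

For the squared Hellinger, Le Cam, Jensen--Shannon, and KL divergences, $f(s)$ equals
\[
(1-\sqrt s)^2,\qquad\frac{(s-1)^2}{2s+2},\qquad s\log\frac{2s}{s+1}+\log\frac2{s+1},\qquad s\log s.
\]
The corresponding values of $s^2f''(s)$ are $\sqrt s/2$, $4s^2/(1+s)^3$, $s/(1+s)$, and $s$. Hence all four satisfy Assumption \ref{a:curv}.

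\begin{lemma}\label{lem:trap}
Suppose Assumptions \ref{a:standing} and \ref{a:curv} hold. Then
\begin{itemize}
\item[(a)] $\Geq_T(\eps)\gtrsim T/(1+\eps)$ for all $T\ge1$ and $\eps>0$;
\item[(b)] if $T\to\infty$ and $\eps_T/\sqrt T\to\infty$, then $\|\pi^*-\Q\|_{\mathrm{TV}}\to0$ and $\Geq_T(\eps_T)\sim\sigma^2T/(2f''(1)\eps_T)$.
\end{itemize}
\end{lemma}

In part (b), the equilibrium gain depends on $f$ only through $f''(1)$. In contrast, a pre-committed agent can exploit the growth of $f$ at infinity. When $f'(\infty):=\lim_{s\to\infty}f(s)/s$ is finite, set
\[
\Phi(\alpha):=f(1-\alpha)+\alpha f'(\infty),\qquad K_f:=\frac{f''(1)}2\max_{0<\alpha\le1}\frac{\alpha^2}{\Phi(\alpha)}.
\]
The maximum exists because $\Phi(\alpha)\ge\alpha(f'(\infty)-f'(1))>0$.

\begin{theorem}\label{thm:linear}
Suppose Assumptions \ref{a:standing} and \ref{a:curv} hold and $f'(\infty)<\infty$. Let $T\to\infty$.
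\begin{itemize}
\item[(a)] The worst price satisfies
\[
\sup_{\eps>0}\rho_T(\eps)\sim K_f\,\frac{\gamma^2}{\sigma^2}\,T.
\]
\item[(b)] If $\eps_T/\sqrt T\to\infty$ and $\eps_T/T\to0$, then $\Gpre_T(\eps_T)\sim U(\pi^{\mathrm{pre}})\sim\gamma T$. However, $\Geq_T(\eps_T)=o(\sqrt T)$ and $\|\pi^*-\Q\|_{\mathrm{TV}}\to0$.
\end{itemize}
\end{theorem}

For the squared Hellinger divergence, $\Phi(\alpha)=2-2\sqrt{1-\alpha}$ and $K_f=4/27$. For the Le Cam divergence, $\Phi(\alpha)=\alpha/(2-\alpha)$ and $K_f=1/4$.

The next theorem shows that the absence of a chain rule does not by itself cause an unbounded loss.

\begin{theorem}\label{thm:entropic}
Suppose Assumptions \ref{a:standing} and \ref{a:curv} hold and $\liminf_{s\to\infty}f(s)/(s\log s)>0$. Then
\[
\Geq_T(\eps)\asymp\Gpre_T(\eps)\asymp\frac T{1+\eps}\quad\text{for all $T\ge1$ and $\eps>0$}.
\]
In particular, $\sup_{T,\eps}\rho_T(\eps)<\infty$.
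\end{theorem}

An example is $f(s)=(1+s)\log((1+s)/2)$.

\section{The power case}\label{sec:power}

Let $f(s)=s^p-1$ with $p>1$. The case $p=2$ is quadratic regularization. Define $m_k(z):=\eps\,\E_{\Q_z}L_{k,z}^p$, so that $m_0=\eps$ and $\eps F_k(z,s)=s^pm_k(z)-\eps$. The extended DP equation becomes
\begin{equation}\label{eq:powerdp}
\begin{gathered}
\Psi_{k,z}(r)=\ang{r-1,h_k}_z+\ang{r,V_k}_z+\ang{r-r^p,m_k}_z,\qquad m_{k+1}(z)=\ang{r_{k,z}^p,m_k}_z,\\
U_k=V_k+m_k-\eps,\qquad A_k=U_k-pm_k,\qquad B_k(z,s)=m_k(z)\,[s^p-1-p(s-1)].
\end{gathered}
\end{equation}
Thus $m_k$ is the effective weight that the later agents impose on the current one. It depends on the state, but the next lemma controls this dependence. Write $\um_k:=\min m_k$ and $\om_k:=\max m_k$.

\begin{lemma}\label{lem:harnack}
For all $k\ge0$ and $\eps>0$, we have $\osc V_k+\om_k\le C(1+\um_k)$.
\end{lemma}

We can now determine both gains up to constants, for every horizon and weight.

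\begin{theorem}\label{thm:power}
Suppose Assumption \ref{a:standing} holds with $f(s)=s^p-1$ and $p>1$. For all $T\ge1$ and $\eps>0$,
\begin{align}
\Geq_T(\eps)&\asymp\min\big\{T,\ \sqrt T+\log^+(1/\eps),\ T/\eps\big\},\label{eq:eqorder}\\
\Gpre_T(\eps)&\asymp\min\big\{T,\ \sqrt{T\log(1+T/\eps^2)}\big\}.\label{eq:preorder}
\end{align}
Consequently,
\[
\sup_{\eps>0}\rho_T(\eps)\asymp\rho_T(e^{-\sqrt T})\asymp T^{1/4}.
\]
\end{theorem}

Very small weights are natural for these divergences. By \eqref{eq:preorder}, even a pre-committed agent needs a weight exponentially small in $T$ to gain a fixed fraction of $\gamma T$.

One might try to repair the loss by computing the equilibrium with a weight other than $\eps$. This does not change its order.

\begin{corollary}\label{cor:retune}
In the setting of Theorem \ref{thm:power}, let $\pi^*_{\eps'}$ be the equilibrium for the weight $\eps'$. For all $T\ge1$ and $\eps,\eps'>0$,
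\[
U(\pi^*_{\eps'})-\eps D_f(\pi^*_{\eps'})\le C\big(\sqrt T+\log^+(1/\eps)\big).
\]
For $\eps=e^{-\sqrt T}$, the right-hand side is $O(T^{-1/4}\Gpre_T(\eps))$.
\end{corollary}

For a fixed weight, we obtain exact constants.

\begin{theorem}\label{thm:fixed}
In the setting of Theorem \ref{thm:power}, fix $\eps>0$. As $T\to\infty$,
\[
\Geq_T(\eps)\sim\sigma\sqrt{\frac T{p(p-1)}},\qquad\Gpre_T(\eps)\sim\sigma\sqrt{\frac{T\log T}{p-1}},\qquad\rho_T(\eps)\sim\sqrt{p\log T}.
\]
Moreover, the equilibrium densities satisfy
\begin{equation}\label{eq:kernel}
r_{k,z}=1+\frac{\xi_z+o(1)}{\sigma\sqrt{p(p-1)k}}\qquad\text{as }k\to\infty.
\end{equation}
\end{theorem}

\begin{remark}
The leading term in \eqref{eq:kernel} depends neither on $\eps$ nor on the scale of $c$. It also shows that the equilibrium kernels have full support, except in a number of final periods that does not grow with $T$. At a fixed weight, the equilibrium therefore loses the sparsity that motivates quadratic regularization.
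\end{remark}

\begin{remark}
We do not identify a leading constant in the $T^{1/4}$ law. Growth rates outside the three classes above, such as $s\log^2s$, are not covered, and neither are chains with zero transition probabilities.
\end{remark}

\section{Illustrative examples}\label{sec:examples}

Let both marginals be sequences of independent fair signs, and let $c(x,y)=(x-y)^2/2=1-xy$. Then $h=xy$ and $\sigma=\gamma=1$. The one-period densities are $1+axy$, where $a\in[-1,1]$ is the correlation. The unregularized optimum is the diagonal coupling, which costs nothing.

\subsection{Hellinger regularization}

Take $\eps=T^{2/3}$. The divergence never exceeds $2$, so the diagonal coupling has $J_0\le2T^{2/3}$. By Lemma \ref{lem:trap}, the equilibrium has $J_0=T-(1+o(1))T^{1/3}$. Although the marginals are identical, it mismatches them about half of the time.

The cause is a failure of coordination. A bounded penalty acts like a fixed fee of order $\eps$, which is worth paying for $T$ periods of savings. Each agent controls only one period, so nobody starts to pay it.

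\subsection{Quadratic regularization}

Take $p=2$ and $\eps=2^{-n}$ with $1\le n\le T$. Here $m_k$ does not depend on the state, and \eqref{eq:powerdp} gives
\[
a_k=\min\Big\{1,\frac1{2m_k}\Big\},\qquad m_{k+1}=m_k(1+a_k^2).
\]
The last $n$ agents match perfectly, and each of them doubles the weight faced by the earlier agents. For $k\ge n$, both $m_k$ and $V_k$ increase by $1/(4m_k)$ per step, starting from $m_n=1$ and $V_n=n-1+\eps$. Then $m_k^2$ increases by at most $9/16$ per step, so $\Geq_T\le n+\sqrt T$.

A pre-committed agent can use the constant correlation $a=\sqrt{n\log2/T}$. Since $(1+a^2)^T\le2^n$, the gain is at least $\sqrt{nT\log2}-1$. For $n$ close to $\sqrt T$, the ratio is at least of order $T^{1/4}$. The last agents use up the available divergence on a few strong correlations, although many weak ones would save more.

\appendix

\section{Proofs of results}\label{sec:proofs}

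\subsection{Estimates for bicausal plans}

Put $\xi_{k,z}:=P_zh_k$ and
\[
\Sigma_T:=\sum_{t=1}^T(\bar c-c(z_t)),\qquad\Gamma_T:=\sum_{t=1}^T\|\xi_{T-t,z_{t-1}}\|^2_{z_{t-1}}=\sum_{t=0}^{T-1}\|\xi_{z_t}\|_{z_t}^2+O(1).
\]
Then $U(\pi)=\E_\pi\Sigma_T-\E_\Q\Sigma_T$ and $\E_\Q\Sigma_T=O(1)$. Since neither $h_0$ nor $h$ is separable, $\Gamma_T\asymp T$ for all $T\ge1$. Part (a) below uses the chain rule argument of \cite{marton1996}.

\begin{lemma}\label{lem:basic}
For every initial state and every bicausal plan $\pi$ on $T$ periods,
\begin{itemize}
\item[(a)] $\sum_{t=1}^T\E_\pi\|r_t-1\|_\infty\lesssim\sqrt{TH(\pi)}$;
\item[(b)] $U(\pi)=\sum_{t=1}^T\E_\pi\ang{r_t,\xi_{T-t,z_{t-1}}}_{z_{t-1}}$, and $|U(\pi)|\lesssim\min\{T,\sqrt{TH(\pi)}\}$;
\item[(c)] $\E_\pi|\Gamma_T-\sigma^2T|\lesssim\sqrt T+\sqrt{TH(\pi)}$, and $\E_\Q\Sigma_T^2\lesssim T$.
\end{itemize}
\end{lemma}

\begin{proof}
Pinsker's inequality gives $\|r-1\|_\infty^2\le2\delta^{-2}\ang{r,\log r}_z$ for $r\in\cR_z$. Since $H(\pi)=\sum_t\E_\pi\ang{r_t,\log r_t}_{z_{t-1}}$, claim (a) follows from the Cauchy--Schwarz inequality.

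For (b), consider the plan that uses $r_1,\dots,r_t$ and then the independent coupling. Passing from $t-1$ to $t$ changes the mean of $\Sigma_T$ by $\E_\pi\ang{r_t-1,h_{T-t}}_{z_{t-1}}$. For $r\in\cR_z$, we have $\ang{r-1,h_k}_z=\ang{r,\xi_{k,z}}_z$. Summing over $t$ proves the identity. The bounds follow from (a) and $r_t\le1/\delta$.

For (c), any function $\varphi$ can be written as $\lambda(\varphi)+\chi-q\chi$, with $\chi=\sum_{j\ge0}q^j(\varphi-\lambda(\varphi))$. Hence
\[
\sum_{t=0}^{T-1}\varphi(z_t)-T\lambda(\varphi)=\sum_{t=1}^T[\chi(z_t)-q\chi(z_{t-1})]+\chi(z_0)-\chi(z_T).
\]
The $t$-th bracket is bounded and has conditional mean $\ang{r_t-1,\chi}_{z_{t-1}}$ under $\pi$. Subtracting these means leaves a martingale with second moment $O(T)$. The first claim follows from (a) with $\varphi(z)=\|\xi_z\|_z^2$. The second follows with $\varphi=c$ and $\pi=\Q$.
\end{proof}

Fix $\theta_0>0$ such that $\theta_0\|\xi_{k,z}\|_\infty\le1/2$ for all $k$ and $z$. For $0<\theta\le\theta_0$, let $\pi_\theta$ be the plan with densities $r_t=1+\theta\xi_{T-t,z_{t-1}}$. Lemma \ref{lem:basic}(b) gives
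\begin{equation}\label{eq:tilt}
U(\pi_\theta)=\theta\,\E_{\pi_\theta}\Gamma_T\ge\kappa\theta T.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:gamma}]
We use the standard vanishing discount argument; see \cite{puterman1994}. For $\vartheta\in(0,1)$, the contraction principle gives a solution of
\[
\psi_\vartheta(z)=\max_{r\in\cR_z}\ang{r,\bar c-c+\vartheta\psi_\vartheta}_z,
\]
and $(1-\vartheta)\|\psi_\vartheta\|_\infty\le C$. The choice $r=1$ yields $\psi_\vartheta\ge q\psi_\vartheta-C$. Evaluating at a minimum point and using \eqref{eq:doeblin}, we get $\osc\psi_\vartheta\le C/\delta$. Along a sequence $\vartheta\uparrow1$, the functions $\psi_\vartheta-\min\psi_\vartheta$ converge to some $\psi$, and $(1-\vartheta)\psi_\vartheta$ converges to a constant $\gamma$. They satisfy
\[
\gamma+\psi(z)=\max_{r\in\cR_z}\ang{r,\bar c-c+\psi}_z.
\]
Therefore $\Sigma_t+\psi(z_t)-\gamma t$ is a supermartingale under every bicausal plan. It is a martingale under a plan $\pi^\circ$ that uses the maximizers. Hence $\max_\pi U(\pi)$ and $U(\pi^\circ)$ both equal $\gamma T+O(1)$. By \eqref{eq:tilt}, $\gamma>0$.
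\end{proof}

The supermartingale in this proof has bounded increments. Its Doob decomposition gives
\begin{equation}\label{eq:overshoot}
\E_\pi(\Sigma_T-\gamma T)^+\le C\sqrt T\quad\text{for every bicausal }\pi.
\end{equation}

\subsection{The extended DP equation}

We first record two facts about $r=r_{k,z}$. The derivative of the objective in \eqref{eq:g} at $r$ in the direction $1-r$ is nonpositive. Thus $\ang{r-1,B_k'(r)}_z\le\ang{r-1,w_k}_z$. Where $r$ vanishes, $B_k'$ means the right derivative, and this inequality shows that it is finite. It follows that
\begin{equation}\label{eq:dual}
g_k(z)\ge\ang{1,\,(r-1)B_k'(r)-B_k(r)}_z.
\end{equation}
Next, differentiate $F_{k+1}(z,s)=\ang{1,F_k(\cdot,sr(\cdot))}_z$ at $s=1$ and use \eqref{eq:dp}. This gives
\begin{equation}\label{eq:A}
A_{k+1}(z)=qA_k(z)+\ang{r-1,w_k}_z-\ang{r,B_k'(r)}_z.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:greedy}]
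Let $0<\eta\le1/2$ and $\theta:=\eta/b$. Suppose that \eqref{eq:curv} holds for $j$ and that $g_j(z)\le\eta^2/b$. For $e$ in the range of $P_z$ with $\|e\|_\infty\le1$, test \eqref{eq:g} with $1+\theta e$. We obtain
\[
\theta\ang{e,w_j}_z\le g_j(z)+b\theta^2\le2\eta^2/b.
\]
Therefore
\begin{equation}\label{eq:Pw}
\|P_zw_j\|_\infty\le C\eta.
\end{equation}
Since $w_0+c$ is constant and $P_zc\ne0$, this is impossible for $j=0$ when $\eta$ is a small constant. As $V_1=g_0$, the first claim follows.

For the second claim, suppose that $\max\{\bar g_k,\bar g_{k+1}\}\le\eta^2/b$. Then \eqref{eq:Pw} holds for $j=k,k+1$ and all $z$. Fix $z$ and $z'$, and put $s=r_{k,z}(z')$ and $B=B_k(z',\cdot)$. By convexity,
\[
(s-1)B'(s)-B(s)\ge(\tilde s-1)B'(s)-B(\tilde s)\quad\text{for all }\tilde s\ge0.
\]
The choice $\tilde s=1$ shows that every term in \eqref{eq:dual} is nonnegative. The choices $\tilde s=1\pm\theta$ then give $\theta|B'(s)|\le b\theta^2+g_k(z)/\delta$. Hence $|B'(s)|\le C\eta$.

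By \eqref{eq:A} and \eqref{eq:Pw}, we get $A_{k+1}=qA_k+O(\eta)$. Since $h_{k+1}=\bar c-c+qh_k$,
\[
c=\bar c+qw_k-w_{k+1}+O(\eta).
\]
Both $w_k$ and $w_{k+1}$ are within $C\eta$ of $\cS$, and $q\cS\subset\cS$. Thus $c$ is within $C\eta$ of $\cS$, which is false for a small constant $\eta$. So $\max\{\bar g_k,\bar g_{k+1}\}\ge\kappa/b$, and \eqref{eq:v} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $W:=1+\sup_k\|h_k\|_\infty$ and $a_0:=5W/\sqrt\delta$. Then $\|P_zw_k\|_z\le W$ and $P_zw_k=\xi_z+O(\eta')$. Consider $e$ in the range of $P_z$ with $\|e\|_z\le5W/\beta$. We have $\|e\|_\infty\le a_0/\beta\le1/2$, so $1+e\in\cR_z$. Pointwise,
\begin{equation}\label{eq:taylor}
|B_k'(1+e)-\beta e|\le\eta\beta|e|,\qquad|B_k(1+e)-\beta e^2/2|\le\eta\beta e^2/2.
\end{equation}
The objective in \eqref{eq:g} vanishes at $e=0$. On the boundary of this ball, it is at most $W\|e\|_z-\beta\|e\|_z^2/4<0$. By concavity, $e:=r_{k,z}-1$ lies inside the ball.

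The first-order condition is $P_zw_k=P_zB_k'(1+e)$. With \eqref{eq:taylor}, it gives $\beta e=P_zw_k+O(\eta)$, and the expansions of $r_{k,z}$ and $g_k(z)$ follow. It also gives $\ang{e,w_k-B_k'(1+e)}_z=0$. Since $\ang{1,e}_z=0$, equation \eqref{eq:A} becomes
\[
A_{k+1}(z)-qA_k(z)=-\ang{1,B_k'(1+e)-\beta e}_z=O(\eta).\qedhere
\]
\end{proof}

\subsection{The linear and entropic growth cases}

Adding a multiple of $s-1$ to $f$ changes neither the divergence nor $\Phi$. In this subsection we therefore assume $f'(1)=0$, so that $f>0$ away from $1$.

\begin{proof}[Proof of Lemma \ref{lem:trap}]
Let $\omega(s):=s^2f''(s)$ for $s>0$, and $\omega(0):=0$. Then
\begin{equation}\label{eq:B2}
B_k''(z,s)=\eps s^{-2}\,\E_{\Q_z}\omega(sL_{k,z})\le\eps K(1+s)/s^2.
\end{equation}
So \eqref{eq:curv} holds for all $j$ with $b=C(1+\eps)$. Lemma \ref{lem:greedy} and the monotonicity of $v_k$ prove (a).

For (b), set $\beta:=\eps_Tf''(1)$ and $d_T:=(1+a_0^2/\beta^2)^T-1$. Then $d_T\to0$. Let $\eta_T$ be the supremum of
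\[
\big|s^{-2}\,\E\,\omega(sL)/f''(1)-1\big|
\]
over $|s-1|\le a_0/\beta$ and over random variables $L\ge0$ with mean one and variance at most $d_T$. The function $\omega$ is continuous at $1$ and satisfies $0\le\omega(s)\le K(1+s)$. Hence, for each $\zeta>0$, there is $C_\zeta$ with $|\omega(s)-\omega(1)|\le\zeta+C_\zeta|s-1|$ on $[0,\infty)$. It follows that $\eta_T\to0$.

For large $T$, we prove by induction on $k\le T$ that
\[
\operatorname{Var}_{\Q_z}(L_{k,z})\le(1+a_0^2/\beta^2)^k-1\quad\text{for all }z,\qquad\osc A_k\le C_0\eta_T\le1.
\]
Both bounds hold for $k=0$. If they hold for some $k<T$, then Lemma \ref{lem:local} applies with $\eta=\eta_T$, by \eqref{eq:B2}. It gives
\[
\ang{1,r_{k,z}^2}_z\le1+a_0^2/\beta^2,\qquad\osc A_{k+1}\le(1-\delta)\osc A_k+C\eta_T.
\]
This closes the induction with $C_0=C/\delta$.

The variance bound at $k=T$ shows that $\|\pi^*-\Q\|_{\mathrm{TV}}\to0$. Moreover,
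\[
\beta g_k(z)=\tfrac12\|\xi_z\|_z^2+O\big(\eta_T+(1-\delta)^k\big),\qquad k<T.
\]
Since $q^n(z_0,\cdot)\to\lambda$, equation \eqref{eq:g} yields
\[
V_T(z_0)=\sum_{k=0}^{T-1}q^{T-1-k}g_k(z_0)\sim\frac{\sigma^2T}{2\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
{\bf Lower bound.} The plan $(1-\alpha)\Q+\alpha\pi^\circ$ is bicausal. By convexity, $f(1-\alpha+\alpha s)\le f(1-\alpha)+\alpha sf'(\infty)$ for $s\ge0$. So this plan has divergence at most $\Phi(\alpha)$, and
\begin{equation}\label{eq:mix}
\Gpre_T(\eps)\ge\alpha\gamma T-\eps\Phi(\alpha)-C.
\end{equation}
We also have $\Gpre_T\le U(\pi^{\mathrm{pre}})\le\gamma T+C$. Taking $\alpha=1$ and using Lemma \ref{lem:trap}(b) proves (b).

Next, let $\alpha$ attain the maximum in $K_f$, and take $\eps_T=\alpha\gamma T/(2\Phi(\alpha))$. By \eqref{eq:mix} and Lemma \ref{lem:trap}(b),
\[
\rho_T(\eps_T)\ge(1+o(1))\,\frac{\alpha\gamma T}2\cdot\frac{2f''(1)\eps_T}{\sigma^2T}=(1+o(1))K_f\frac{\gamma^2}{\sigma^2}T.
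\]

{\bf Upper bound.} We claim that any sequence of bicausal plans $\pi_T$ with $U(\pi_T)>0$ satisfies
\begin{equation}\label{eq:claim}
\limsup_{T\to\infty}\frac{U(\pi_T)^2}{T^2D_f(\pi_T)}\le\gamma^2\max_{0<\alpha\le1}\frac{\alpha^2}{\Phi(\alpha)}.
\end{equation}
Write $U$, $D$, and $L$ for the saving, divergence, and density of $\pi_T$. Passing to subsequences, we may assume that $D\to0$ or that $\inf_TD>0$.

Since $f''(1)>0$ and $f'(\infty)>0$, we have $f(s)\ge\kappa(\sqrt s-1)^2$. Use $L-1=(\sqrt L-1)^2+2(\sqrt L-1)$, the bound $|\Sigma_T|\le CT$, and Lemma \ref{lem:basic}(c). They give
\[
U=\E_\Q[(L-1)\Sigma_T]\le CTD+C\sqrt{TD}.
\]
If $D\to0$, the ratio in \eqref{eq:claim} therefore tends to zero.

Suppose that $\inf_TD>0$, and let $E:=\{\Sigma_T>T^{3/4}\}$. By Chebyshev's inequality, $\Q(E)\to0$. Along a further subsequence, $\pi_T(E)\to\alpha\in[0,1]$. By \eqref{eq:overshoot},
\[
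U\le T^{3/4}+\gamma T\pi_T(E)+C\sqrt T=(\alpha\gamma+o(1))T.
\]
If $\alpha=0$, the ratio again tends to zero. If $\alpha>0$, Jensen's inequality gives
\[
D\ge\Q(E^c)f\Big(\frac{\pi_T(E^c)}{\Q(E^c)}\Big)+\Q(E)f\Big(\frac{\pi_T(E)}{\Q(E)}\Big)\longrightarrow\Phi(\alpha).
\]
This proves \eqref{eq:claim}.

Now take any weights $\eps_T$. Along a subsequence on which $\eps_T/\sqrt T$ is bounded, Lemma \ref{lem:trap}(a) gives $\rho_T(\eps_T)=O(\sqrt T)$. Along a subsequence on which $\eps_T/\sqrt T\to\infty$, apply \eqref{eq:claim} to the pre-committed plans. Since $\eps(U-\eps D)\le U^2/(4D)$, Lemma \ref{lem:trap}(b) gives
\[
\rho_T(\eps_T)\le(1+o(1))\frac{2f''(1)}{\sigma^2T}\cdot\frac{U^2}{4D}\le(1+o(1))K_f\frac{\gamma^2}{\sigma^2}T.
\]
Every subsequence has a further subsequence of one of these two kinds, so (a) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropic}]
The ratio $f(s)/(s\log s-s+1)$ extends to a positive continuous function on $[0,\infty)$, and its limit inferior at infinity is positive. Hence $D_f\ge\kappa H$. By Lemma \ref{lem:basic}(b),
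\[
\Gpre_T(\eps)\le\min\Big\{CT,\ \sup_{H\ge0}\big(C\sqrt{TH}-\kappa\eps H\big)\Big\}\lesssim\frac T{1+\eps}.
\]
Lemma \ref{lem:trap}(a) gives the matching lower bound for $\Geq_T\le\Gpre_T$.
\end{proof}

\subsection{The power case}

Set $u_k:=1+\um_k$ and $N_k:=\osc V_k+\om_k$. For $r\in\cR_z$, we have $1\le\ang{1,r^p}_z\le\delta^{1-p}$. Also, \eqref{eq:powerdp} gives $\max V_{k+1}\le C+\max V_k+\om_k$. Therefore
\begin{equation}\label{eq:crude}
\um_{k+1}\ge\um_k,\qquad\om_{k+1}\le\delta^{1-p}\,\om_k,\qquad N_{k+1}\le C(1+N_k).
\end{equation}
For any plan $\pi$ with density $L$, Jensen's inequality gives
\begin{equation}\label{eq:renyi}
1+D_f(\pi)=\E_\pi L^{p-1}\ge e^{(p-1)H(\pi)}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:harnack}]
We show that a large $N_k$ forces $v_k$ to increase, and that the total increase is limited.

Let $z$ minimize $m_{k+1}$, and put $r=r_{k,z}$. We have
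\[
\frac{1+s}2-\Big(\frac{1+s}2\Big)^p\ge\kappa-Cs^p,\qquad0\le s\le1/\delta,
\]
because the left-hand side is continuous, and is positive on $[0,1/2]$. Testing \eqref{eq:powerdp} with $(1+r)/2\in\cR_z$ gives
\[
V_{k+1}(z)\ge-C+v_k+\kappa\,qm_k(z)-Cm_{k+1}(z)\ge v_k+\kappa\delta\,\om_k-Cu_{k+1}.
\]
Combining this with both parts of \eqref{eq:v}, we find a constant $\kappa_0>0$ such that
\begin{equation}\label{eq:force}
v_{k+2}-v_k\ge\kappa_0N_k-Cu_{k+1}.
\end{equation}
On the other hand, \eqref{eq:dp} gives $\max U_{k+1}\le\max U_k+C$. Since $U_k+\eps=V_k+m_k$,
\begin{equation}\label{eq:limit}
v_{j+n}\le\max U_{j+n}+\eps\le v_j+N_j+Cn.
\end{equation}

Fix an integer $n\ge2/\kappa_0$. Sum \eqref{eq:force} over $k=j+2,j+4,\dots,j+2n$, and use $v_{j+2}\ge v_j$ and \eqref{eq:limit}. This yields
\[
\kappa_0\sum_{i=1}^nN_{j+2i}\le N_j+Cn\,u_{j+2n+1}.
\]
So there is a constant $C_1\ge1$ such that, for every $j$, some $j'\in(j,j+2n]$ satisfies
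\[
N_{j'}\le\tfrac12N_j+C_1u_{j+2n+1}.
\]

Now fix $k$. Start from $j=0$, where $N_0=\eps\le u_k$, and replace $j$ by $j'$ as long as $j+2n+1\le k$. Since $u$ is nondecreasing, each replacement preserves the bound $N_j\le2C_1u_k$. The procedure stops with $0\le k-j\le2n$. At most $2n$ applications of \eqref{eq:crude} then give $N_k\le Cu_k$.
\end{proof}

Lemma \ref{lem:harnack} and \eqref{eq:crude} imply
\begin{equation}\label{eq:ustep}
u_k\le u_{k+1}\le Cu_k.
\end{equation}
The next lemma bounds the increments of $v$ from both sides.

\begin{lemma}\label{lem:window}
There is a constant $C_2\ge1$ such that, for all $\eps>0$ and $0\le j<k$,
\begin{gather}
v_k-v_j\ge\kappa\,\frac{k-j-2}{u_k},\qquad v_k\ge\kappa\,\frac k{u_k},\label{eq:low}\\
v_k-v_j+u_k\le C_2u_j+C_2\sqrt{(k-j)\log(\um_k/\um_j)}.\label{eq:up}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:powerdp} and Lemma \ref{lem:harnack}, condition \eqref{eq:curv} holds with $b=Cu_k$ at every index up to $k$. Lemma \ref{lem:greedy} gives \eqref{eq:low}.

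Let $z$ minimize $m_k$. Let $\pi$ be the law of the first $k-j$ steps of the $k$-period equilibrium from $z$, and let $L$ be its density. By \eqref{eq:powerdp} and \eqref{eq:renyi},
\[
\um_k=\E_{\Q_z}[L^pm_j(z_{k-j})]\ge\um_j\,e^{(p-1)H(\pi)}.
\]
Iterating \eqref{eq:dp} and using Lemma \ref{lem:basic}(a), we obtain
\[
v_k+\um_k\le U_k(z)+\eps\le\max U_j+\eps+C\sqrt{(k-j)H(\pi)}.
\]
Finally, $\max U_j+\eps\le v_j+N_j\le v_j+Cu_j$. This proves \eqref{eq:up}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Write $\ell:=\log^+(1/\eps)$ and $H_*:=\log(1+T/\eps^2)$.

{\bf The pre-committed gain.} Let $\pi$ have nonnegative gain, and put $H=H(\pi)$. By \eqref{eq:renyi} and Lemma \ref{lem:basic}(b),
\begin{equation}\label{eq:budget}
\eps\big(e^{(p-1)H}-1\big)\le U(\pi)\le C\sqrt{TH}.
\end{equation}
Square this and use $e^{(p-1)H}-1\ge(p-1)H$. We get $e^{(p-1)H}-1\le CT/\eps^2$, and hence
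\begin{equation}\label{eq:Hbound}
H(\pi)\le CH_*,\qquad U(\pi)\le C\min\{T,\sqrt{TH_*}\}.
\end{equation}
This is the upper bound in \eqref{eq:preorder}.

For the lower bound, let $H_0:=\min\{T,H_*\}$ and $\theta:=\eta\sqrt{H_0/T}$, where $\eta\le\theta_0$ is a small constant. Each density of $\pi_\theta$ satisfies $\ang{1,r_t^p}_{z_{t-1}}\le1+C\theta^2$. For small $\eta$, it follows that
\[
D_f(\pi_\theta)\le e^{C\eta^2H_0}-1\le C\eta^2H_0e^{H_0/4}.
\]
Moreover, $T/\eps^2\ge e^{H_0}-1\ge H_0e^{H_0/2}$. Hence $\eps D_f(\pi_\theta)\le C\eta^2\sqrt{TH_0}$. By \eqref{eq:tilt}, the gain of $\pi_\theta$ is at least $(\kappa\eta-C\eta^2)\sqrt{TH_0}$. This proves \eqref{eq:preorder}.

{\bf The equilibrium while the effective weight is small.} Let $\tau:=\inf\{k\ge0:\um_k\ge1\}$. If $\eps\ge1$, then $\tau=0$. Suppose $\eps<1$, and let $k\ge1$ be an integer with $k\le\tau$. By \eqref{eq:ustep}, $u_k\le C$. Lemma \ref{lem:window} with $j=0$ gives
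\[
\kappa k\le v_k\le C+C\sqrt{k\log(\um_k/\eps)}.
\]
Consequently,
\begin{equation}\label{eq:phase1}
v_k\ge\kappa k,\qquad k\le C\big(1+\log(\um_k/\eps)\big)\le C(1+\ell).
\end{equation}
So $\tau$ is finite. By \eqref{eq:crude}, we also have $1\le\eps\,\delta^{(1-p)\tau}$. Thus, for every $\eps>0$,
\begin{equation}\label{eq:tau}
\kappa\ell\le\tau\le C(1+\ell),\qquad u_\tau\le C(1+\eps).
\end{equation}

{\bf The equilibrium once the effective weight is large.} Put $\tau_0:=\tau$. Given a finite $\tau_i$, define
\[
b_i:=u_{\tau_i},\qquad\tau_{i+1}:=\inf\{k>\tau_i:u_k\ge2C_2b_i\}.
\]
Let $k$ be an integer with $\tau_i<k\le\tau_{i+1}$. By \eqref{eq:ustep}, $u_k\le Cb_i$. Since $\um_{\tau_i}\ge b_i/2$, also $\um_k/\um_{\tau_i}\le C$. Lemma \ref{lem:window} gives
\[
\kappa\,\frac{k-\tau_i-2}{b_i}\le v_k-v_{\tau_i}\le Cb_i+C\sqrt{k-\tau_i}.
\]
Hence $k-\tau_i\le Cb_i^2$. So $\tau_{i+1}$ is finite and $v_{\tau_{i+1}}-v_{\tau_i}\le Cb_i$. Next, \eqref{eq:up} at $k=\tau_{i+1}$ gives
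\[
2C_2b_i\le C_2b_i+C\sqrt{\tau_{i+1}-\tau_i},
\]
so $\tau_{i+1}-\tau_i\ge\kappa b_i^2$. We also have $2b_i\le b_{i+1}\le Cb_i$. In particular, $u_k\to\infty$.

Suppose $\tau_i\le T<\tau_{i+1}$. Summing a geometric series gives $v_T-v_\tau\le Cb_i\le Cu_T$. If $i=0$, then $u_T\le Cu_\tau$. If $i\ge1$, then $u_T\le Cb_{i-1}\le C\sqrt T$. Together with \eqref{eq:tau} and $v_k\le Ck$, this proves
\begin{equation}\label{eq:summary}
u_T\le C(\eps+\sqrt T),\qquad U_T(z_0)\le v_T+N_T\le C(\ell+\eps+\sqrt T).
\end{equation}
These bounds also hold for $T<\tau$, because then $u_T\le2$ and $v_T\le C\tau$.

{\bf Conclusion.} By \eqref{eq:low} and \eqref{eq:summary}, $\Geq_T\ge v_T\gtrsim\min\{\sqrt T,T/\eps\}$. By \eqref{eq:phase1} and \eqref{eq:tau}, $\Geq_T\ge v_{\min\{T,\tau\}}\gtrsim\min\{T,\ell\}$. These two estimates give the lower bound in \eqref{eq:eqorder}.

For the upper bound, \eqref{eq:preorder} gives $\Geq_T\le\Gpre_T\lesssim\min\{T,T/\eps\}$. This suffices for $\eps\ge\sqrt T$. For $\eps\le\sqrt T$, we also use $\Geq_T\le U_T(z_0)\lesssim\ell+\sqrt T$, from \eqref{eq:summary}.

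If $\eps\ge\sqrt T$ or $\ell\ge T$, the two gains have the same order. Otherwise,
\[
\rho_T(\eps)\lesssim\frac{\sqrt{T\ell}+\sqrt{T\log(1+T)}}{\ell+\sqrt T}\lesssim T^{1/4},
\]
because $\ell+\sqrt T\ge2\sqrt\ell\,T^{1/4}$. For $\ell=\sqrt T$, the gains have orders $T^{3/4}$ and $T^{1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:retune}]
Use the preceding proof with the weight $\eps'$. Write $U=U(\pi^*_{\eps'})$ and $D=D_f(\pi^*_{\eps'})$, and note that $1+D\ge\um_T/\eps'$. We claim that
\[
U\le C\big(\sqrt T+\log(1+D)\big).
\]
If $\eps'\ge\sqrt T$, this follows from \eqref{eq:Hbound}. If $\eps'<\sqrt T$ and $T\ge\tau$, then $\log^+(1/\eps')\le\log(1+D)$, and we use \eqref{eq:summary}. If $T<\tau$, then \eqref{eq:phase1} gives $U\le CT\le C(1+\log(1+D))$. The claim is proved.

Finally, $\sup_{D\ge0}[C\log(1+D)-\eps D]\le C\log^+(C/\eps)$, which gives the stated bound. The last assertion follows from \eqref{eq:preorder}.
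\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
In this proof, constants may also depend on $\eps$.

{\bf The oscillations vanish.} Let $\Delta_k:=\osc V_k+\osc m_k$, so that $\osc A_k\le p\Delta_k$. We show that $\Delta_k\to0$. We know that $u_k\to\infty$. By \eqref{eq:v} and \eqref{eq:summary},
\begin{equation}\label{eq:sumg}
\sum_{j<k}\bar g_j\le C\sqrt k.
\end{equation}
Let $k\ge\tau$. Lemma \ref{lem:harnack} gives $m_k(z')\asymp u_k$ for every $z'$. Hence, for $0\le s\le1/\delta$,
\[
B_k(z',s)\asymp u_k(s-1)^2,\qquad(s-1)B_k'(z',s)-B_k(z',s)\asymp u_k(s-1)^2.
\]
Indeed, after division by $m_k(z')$, both left-hand sides are fixed continuous functions of $s$. They are positive for $s\ne1$ and have a nondegenerate double zero at $1$.

Fix $z$, and put $r=r_{k,z}$ and $d=\|r-1\|_\infty$. From \eqref{eq:dual} and \eqref{eq:g},
\begin{equation}\label{eq:two}
\kappa u_kd^2\le g_k(z)\le Cd(1+\Delta_k)-\kappa u_kd^2\le C\,\frac{(1+\Delta_k)^2}{u_k}.
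\end{equation}
By \eqref{eq:powerdp},
\begin{equation}\label{eq:minc}
m_{k+1}(z)-qm_k(z)=p\ang{r-1,m_k}_z+\ang{1,B_k(r)}_z.
\end{equation}
The right-hand side is at most $Cd\osc m_k+Cu_kd^2$ in absolute value. Use $Cd\le\delta/4+C'd^2$, the bound $\osc m_k\le Cu_k$, and \eqref{eq:two}. They show that it is at most $(\delta/4)\osc m_k+Cg_k(z)$. With \eqref{eq:doeblin} and \eqref{eq:g}, we obtain
\begin{equation}\label{eq:contract}
\Delta_{k+1}\le(1-\delta/2)\Delta_k+C\bar g_k.
\end{equation}

By \eqref{eq:sumg} and \eqref{eq:contract}, $\sum_{j\le k}\Delta_j=O(\sqrt k)$. Thus $\Delta_k\le1$ for infinitely many $k$. If $k$ is large and $\Delta_k\le1$, then \eqref{eq:two} and \eqref{eq:contract} give
\[
\Delta_{k+1}\le1-\delta/2+C/u_k\le1.
\]
Hence $\Delta_k\le1$ for all large $k$. Then $\bar g_k\to0$ by \eqref{eq:two}, and $\Delta_k\to0$ by \eqref{eq:contract}.

{\bf The equilibrium gain.} Let $\hat m_k:=\lambda(m_k)$ and $\beta_k:=p(p-1)\hat m_k$. Both tend to infinity. Since $B_k''(z,s)=p(p-1)s^{p-2}m_k(z)$, Lemma \ref{lem:local} applies for large $k$, with $\beta=\beta_k$ and $\eta'\to0$. Therefore
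\begin{equation}\label{eq:expand}
r_{k,z}-1=\frac{\xi_z+o(1)}{\beta_k},\qquad g_k(z)=\frac{\|\xi_z\|_z^2+o(1)}{2\beta_k}.
\end{equation}
In \eqref{eq:minc}, the first term is $o(1/\beta_k)$ because $\osc m_k\to0$. The second is $(\|\xi_z\|_z^2+o(1))/(2\beta_k)$. Integrating \eqref{eq:minc} and \eqref{eq:g} against $\lambda$, we find
\[
\hat m_{k+1}-\hat m_k\sim\lambda(V_{k+1})-\lambda(V_k)\sim\frac{\sigma^2}{2p(p-1)\hat m_k}.
\]
Thus $\hat m_{k+1}^2-\hat m_k^2\to\sigma^2/(p(p-1))$, and
\[
\lambda(V_k)\sim\hat m_k\sim\sigma\sqrt{k/(p(p-1))}.
\]
Since $\osc V_k\to0$, this proves the formula for $\Geq_T$. Equation \eqref{eq:kernel} follows from \eqref{eq:expand}.

{\bf The pre-committed gain, upper bound.} For $a>0$, set
\[
\theta:=\sqrt{2a\log T/(\sigma^2T)}.
\]
Take $a>1/(2(p-1))$, and let $\pi=\pi^{\mathrm{pre}}$. By \eqref{eq:Hbound}, $H(\pi)=O(\log T)$. Inserting this into \eqref{eq:budget} gives $H(\pi)\le a\log T$ for large $T$. For $r\in\cR_z$ and $\xi=\xi_{k,z}$, the variational formula for relative entropy gives
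\[
\theta\ang{r,\xi}_z\le\ang{r,\log r}_z+\log\ang{1,e^{\theta\xi}}_z\le\ang{r,\log r}_z+\tfrac12\theta^2\|\xi\|_z^2+C\theta^3.
\]
Sum over the periods and use Lemma \ref{lem:basic}(b) and (c). We get
\[
\theta U(\pi)\le H(\pi)+\tfrac12\theta^2\,\E_\pi\Gamma_T+C\theta^3T\le(2a+o(1))\log T.
\]
Hence $\Gpre_T\le(1+o(1))\sigma\sqrt{2aT\log T}$.

{\bf The pre-committed gain, lower bound.} Now take $0<a<a'<1/(2(p-1))$, and define $\theta$ as above. Let $L_t$ be the density of the first $t$ steps of $\pi_\theta$. Under $\pi_\theta$, the increments of $\log L_t$ are $O(\theta)$, with conditional means
\[
\tfrac12\theta^2\|\xi_{T-t,z_{t-1}}\|^2_{z_{t-1}}+O(\theta^3).
\]
Thus $H(\pi_\theta)=O(\log T)$, and Lemma \ref{lem:basic}(c) gives $\E_{\pi_\theta}|\Gamma_T/T-\sigma^2|\to0$. By Doob's inequality, the running maximum of the martingale part of $\log L_t$ has $L^2$ norm $O(\theta\sqrt T)=O(\sqrt{\log T})$. Since $\theta^2\sigma^2T/2=a\log T$, the event
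\[
E:=\Big\{\max_{t\le T}L_t\le T^{a'}\Big\}
\]
satisfies $\pi_\theta(E)\to1$.

Let $\tilde\pi$ follow $\pi_\theta$ until $L_t$ first exceeds $T^{a'}$, and use the independent coupling afterward. This plan is bicausal, and its density is at most $2T^{a'}$. Hence $D_f(\tilde\pi)\le(2T^{a'})^{p-1}=o(\sqrt T)$. For $\tilde\pi$, every term in Lemma \ref{lem:basic}(b) is nonnegative, and $\tilde\pi$ agrees with $\pi_\theta$ on $E$. Therefore
\[
U(\tilde\pi)\ge\theta\,\E_{\pi_\theta}[\Gamma_T\mathbf 1_E]=(1+o(1))\sigma\sqrt{2aT\log T}.
\]
Letting $a\to1/(2(p-1))$ in the two bounds proves the formula for $\Gpre_T$. Dividing by $\Geq_T$ gives $\rho_T(\eps)\sim\sqrt{p\log T}$.
\end{proof}

\end{document}
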